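# Approximate Bayesian Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ślęzak's theorem that if a directed acyclic graph preserves the entropy of data up to a given error, then every independence statement read from it by d-separation holds up to the same error. The proof deletes one suitably chosen sink at a time. The only inequality it needs is that conditioning does not increase entropy. The classical soundness of d-separation is obtained as a special case.

## 1 Introduction

A directed acyclic graph (DAG) represents conditional independence through d-separation. Verma and Pearl ([8]) showed that this criterion is sound when the graph fits the distribution exactly. Ślęzak ([7], Theorem 3) extended the result to graphs which fit only approximately, in the sense of entropy. The same bound appears, for polymatroids, in the work of Kenig ([4,5]). It can also be derived from a rule of Wentworth and Lorell ([9]).

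Both later routes reach d-separation through the exact theorem. We prove the approximate theorem directly from the definitions. The induction by deleting a sink comes from [8], and its combination with the chain rule occurs in [4]. What we add is a rule for choosing the sink: *a node of the conditioning set is deleted only when no other sink is available.* The hard case of the induction then becomes a matter of ordinary graph connectivity, and one entropy calculation finishes the proof.

Sections 2 and 3 recall entropy and approximate independence. In Section 4 we state the theorem and discuss the earlier arguments. Section 5 gives the proof, and Section 6 closes with some remarks.

## 2 Entropy in Data

Fix a decision table $\mathbf A=(U,A\cup\{d\})$, that is, a finite nonempty set $U$ of objects with finitely many attributes, which are functions on $U$. The decision $d$ plays no special role below. For a set $B$ of attributes, let $B(u)$ be the vector of their values at $u$. Write $P$ for frequencies in the table, and a slash for conditioning. Entropy and conditional entropy are given by

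$$H(B)=-\frac1{|U|}\sum_{u\in U}\log_2P(B(u)),\qquad H(B/C)=H(B\cup C)-H(C).\tag{1}$$

In particular, $H(\emptyset)=0$. We need one textbook fact (cf. [2]).

**Proposition 1.** *If $C\subseteq C'$ and $B\cap C'=\emptyset$, then $H(B/C')\le H(B/C)$.*

*Proof.* By concavity of the logarithm,

$$H(B/C')-H(B/C)=\frac1{|U|}\sum_{u\in U}\log_2\frac{P(B(u)/C(u))}{P(B(u)/C'(u))}\le\log_2\sum P(w_{C'})P(w_B/w_C)\le0.$$

The last sum runs over the pairs of value vectors $(w_B,w_{C'})$ occurring in the table, and $w_C$ is the restriction of $w_{C'}$ to $C$. ∎

## 3 Approximate Independence

For pairwise disjoint sets of attributes $X,Y,Z$, the conditional mutual information is

$$I(X;Z/Y)=H(X/Y)-H(X/Y\cup Z)=H(Z/Y)-H(Z/X\cup Y).\tag{2}$$

The two expressions agree by (1), so $I$ is symmetric in $X$ and $Z$.

**Definition 1.** ([7], Definition 7) Let $\varepsilon\in[0,1)$. The sets $X$ and $Z$ are *$(H,\varepsilon)$-approximately independent given $Y$* iff $I(X;Z/Y)\le-\log_2(1-\varepsilon)$.

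## 4 Approximate Bayesian Networks

Let $\mathcal D$ be a DAG on a set of attributes $V\subseteq A\cup\{d\}$, and let $\pi(a)$ be the set of parents of $a$. A *sink* is a node without children. A *path* is a sequence of distinct nodes in which consecutive nodes are joined by an arrow, in either direction. A single node counts as a path. An inner node of a path is *converging* if both adjacent arrows of the path point to it.

**Definition 2.** ([8]) Let $X,Y,Z\subseteq V$ be pairwise disjoint. The set $Y$ *d-separates* $X$ from $Z$ iff every path from $X$ to $Z$ has a non-converging inner node in $Y$, or a converging node which is outside $Y$ and has no descendant in $Y$.

Call a path *$Y$-open* if:

- **(O1)** none of its arrows starts in $Y$;
- **(O2)** each of its converging nodes is in $Y$ or has a descendant in $Y$.

The inner nodes at which an arrow of the path starts are exactly the non-converging ones. Since $X$ and $Z$ are disjoint from $Y$, Definition 2 says precisely that no $Y$-open path joins $X$ to $Z$.

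The fit of $\mathcal D$ to the data is measured by

$$\Delta(\mathcal D)=\sum_{a\in V}H(a/\pi(a))-H(V).\tag{3}$$

**Definition 3.** ([7], Definitions 10 and 11) Let $\varepsilon\in[0,1)$ and $V=A\cup\{d\}$. The DAG $\mathcal D$ is *$(H,\varepsilon)$-approximately consistent* with $\mathbf A$ iff $\Delta(\mathcal D)\le-\log_2(1-\varepsilon)$. It is an *$(H,\varepsilon)$-approximate Bayesian network* for $\mathbf A$ iff $X$ and $Z$ are $(H,\varepsilon)$-approximately independent given $Y$ whenever $Y$ d-separates them.

**Theorem 1.** ([7], Theorem 3) *For every $\varepsilon\in[0,1)$ and every table $\mathbf A$, if a DAG is $(H,\varepsilon)$-approximately consistent with $\mathbf A$, then it is an $(H,\varepsilon)$-approximate Bayesian network for $\mathbf A$.*

The argument in [7] enlarges $X$ and $Z$, locates the parents of three classes of nodes, and compares several chain-rule expansions. As printed, its enlargement needs a correction. Take the graph $z\to c\leftarrow b$ with an additional isolated node $x$, and put $X=\{x\}$, $Y=\emptyset$, $Z=\{z\}$. Formula (34) of [7] yields the sets $\{x,b\}$ and $\{z,c\}$, which are not d-separated. If $x,z$ are constant and $b,c$ are copies of one fair bit, then $\Delta(\mathcal D)=0$, but inequality (38) of [7] fails for $\varepsilon=0$.

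Kenig ([4,5]) bounds those statements which follow exactly from the independences defining the graph. That d-separation statements are among them is the theorem of [8]. Likewise, $\Delta(\mathcal D)$ is a Kullback–Leibler divergence, and the "bookkeeping rule" of [9] turns exact implications between graphs into inequalities between such divergences. This yields Theorem 1 once [8] has supplied the exact implication.

The delicate case in [8] is that of a sink lying in $Y$, where two open paths are joined. They may intersect, and cutting out a loop may create a new converging node, for which (O2) has to be verified (cf. [3], Lemma 1). With our choice of the sink, (O2) holds automatically in this case. The underlying idea, that d-separation becomes ordinary separation in a suitably pruned graph, is known from [6] and from [1], Theorem 4.1. We use neither result.

## 5 Proof of Theorem 1

*Proof.* It suffices to show that, for a DAG $\mathcal D$ on any $V\subseteq A\cup\{d\}$,

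$$Y\text{ d-separates }X\text{ from }Z\quad\Longrightarrow\quad I(X;Z/Y)\le\Delta(\mathcal D).\tag{4}$$

We use induction on $|V|$. For $V=\emptyset$ both quantities are zero. Otherwise **choose a sink $v$, outside $Y$ if possible**. Let $\mathcal D'$, $V'$, $Y'$ be obtained from $\mathcal D$, $V$, $Y$ by deleting $v$. Since $v$ is not a parent of any node, (3) and Proposition 1 give

$$\Delta(\mathcal D)-\Delta(\mathcal D')=H(v/\pi(v))-H(v/V')\ge0.\tag{5}$$

Every $Y'$-open path in $\mathcal D'$ is $Y$-open in $\mathcal D$. So if $v\notin X\cup Y\cup Z$, the induction hypothesis applies to the same triple in $\mathcal D'$, and (5) gives (4). From now on let $v\in X\cup Y\cup Z$.

1. *The sink $v$ does not have $Y$-open paths to both $X$ and $Z$.* For $v\in X\cup Z$ this is immediate from d-separation. If $v\in Y$, then all sinks lie in $Y$. Every node is a sink or has a sink as a descendant, so every path satisfies (O2). The union of open paths from $v$ to $X$ and to $Z$ would contain a path from $X$ to $Z$. That path would inherit (O1) and so be open, a contradiction.

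   By symmetry, assume that no $Y$-open path joins $v$ to $Z$. In particular, $v\notin Z$.

2. *In $\mathcal D'$, the set $Y'$ d-separates $S=(X\cup\pi(v))\setminus(Y\cup\{v\})$ from $Z$.* Suppose that a $Y'$-open path in $\mathcal D'$ joins some $s\in S$ to $Z$. It is $Y$-open in $\mathcal D$, so $s\notin X$, and hence $s\in\pi(v)\setminus Y$. Prefixing $v\leftarrow s$ gives a $Y$-open path from $v$ to $Z$, contrary to point 1. The case of one-node paths shows also that $S\cap Z=\emptyset$.

3. Put $T=S\cup Y'$. Then $X\cup Y\subseteq T\cup\{v\}$, $\pi(v)\subseteq T$ and $T\cup Z\subseteq V'$. Therefore

$$\begin{aligned}
I(X;Z/Y)&\le H(Z/Y')-H(Z/T\cup\{v\})&&\text{by (2) and Proposition 1}\\
&=I(S;Z/Y')+H(v/T)-H(v/T\cup Z)&&\text{by (2), inserting }\pm H(Z/T)\\
&\le\Delta(\mathcal D')+H(v/\pi(v))-H(v/V')&&\text{by induction and Proposition 1}\\
&=\Delta(\mathcal D)&&\text{by (5).}
\end{aligned}$$

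This proves (4), and with it the theorem. ∎

## 6 Conclusions

Theorem 1 follows from one induction, with no appeal to the exact soundness theorem, to semi-graphoid rules, to an auxiliary distribution or to a lemma on self-intersecting paths. The bound (4) is sharp, since it is an equality for $X=\{x\}$, $Y=\emptyset$, $Z=\{z\}$ in the graph on $\{x,z\}$ with no arrows.

Section 5 uses entropy only through $H(\emptyset)=0$ and Proposition 1, which expresses submodularity. The same lines therefore prove (4) for every submodular set function vanishing on $\emptyset$, including the polymatroids considered in [4,5].
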